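\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\WARP}{\textsf{WARP}}

\title{\bf The Lifting Problem for Neutral Theories\\ of Single-Valued Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A lifting of a partial choice is an extension of it to all menus.
Cantone, Giarlotta and Watson showed that Sen's axiom $(\beta)$ lifts freely: every partial choice that satisfies it has a lifting that satisfies it.
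We ask whether any axiom that restricts single-valued behavior lifts freely without introducing ties, and prove that no axiom involving a bounded number of menus does.
More generally, let $\T$ be a nonempty set of single-valued total choices on $n$ items, invariant under permutations of the items.
If some single-valued partial choice with menus of size at most $r$ has no lifting in $\T$, then some minimal such choice has more than $n/r^{2}$ menus.
For fixed $r$, the linear growth is optimal.
We deduce that, for a hereditary class of finite single-valued choices that has arbitrarily large members and omits some choice, liftability is never first-order definable.
Finally, for choices that select exactly $q(m)$ items from each menu of size $m$, a nontrivial axiom on boundedly many menus that lifts freely exists if and only if $2 \le q(m) \le m-2$ for some $m$.

\medskip
\noindent\textbf{Keywords:} Choice; lifting; axioms of choice consistency; limited data; finite axiomatizability; first-order definability.
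\end{abstract}

\section{Introduction}

This paper is about the number of observations needed to refute a theory of choice.
A choice assigns to each menu in its domain a nonempty set of selected items.
It is \emph{total} if all menus are in its domain, and \emph{single-valued} if it always selects exactly one item.
A theory describes total choices, whereas an observer sees only some of the menus.
The observations agree with the theory when they can be \emph{lifted}, that is, extended to a total choice that the theory allows.

For rational choice, the difference between total and partial data is classical.
On total choices, rationality is captured by Samuelson's weak axiom~\cite{Sam38}, which compares two menus.
On partial choices one needs Houthakker's strong axiom~\cite{Hou50}, which excludes cycles of every length.
Gale~\cite{Gal60} and Shafer~\cite{Sha77} showed that long cycles cannot be dispensed with even in demand theory.

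Cantone, Giarlotta and Watson~\cite{CGW17} solved the lifting problem for the contraction axiom $(\alpha)$, for Sen's expansion axiom $(\beta)$~\cite{Sen71}, and for the weak axiom \WARP.
Their criteria for $(\alpha)$ and \WARP\ involve arbitrarily many menus at once.
Axiom $(\beta)$ behaves differently.
It \emph{lifts freely}: each partial choice satisfying $(\beta)$ extends to a total choice satisfying $(\beta)$ \cite[Theorem~2]{CGW17}.
Thus $(\beta)$ needs no strong version.
However, $(\beta)$ speaks only about ties, and every single-valued choice satisfies it.
Is this a coincidence, or is there a theory of single-valued choice that can always be tested a few menus at a time?

We show that it is no coincidence.
The theories that we consider are \emph{neutral}, meaning that they do not depend on the names of the items.
They need not be related to preferences or be definable in any language.
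The results are the following.

\begin{itemize}
\item If a nonempty neutral theory of single-valued choice on $n$ items can be refuted with menus of size at most $r$, then it has a refutation by more than $n/r^{2}$ such menus from which no menu can be dropped (Theorem~\ref{thm:linear}).

\item Suppose that a neutral class of single-valued choices on finite sets is closed under subchoices, has arbitrarily large members, and omits some choice. Then no first-order sentence about the observations characterizes liftability, whatever its quantifiers are (Theorem~\ref{thm:fo}).

\item Among the choices that select exactly $q(m)$ items from each menu of size $m$, a nontrivial axiom on boundedly many menus can lift freely if and only if $2\le q(m)\le m-2$ for some $m$ (Theorem~\ref{thm:quota}). So the impossibility holds when one item is selected, and fails when two are.
\end{itemize}

The earlier results of this kind that we know concern particular theories.
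Besides the work on cycles just recalled, the prototype is the theorem of Scott and Suppes~\cite{SS58} that no single universal sentence axiomatizes finite difference measurement.
Chambers, Echenique and Shmaya~\cite{CES14} describe the empirical content of a general theory by a possibly infinite list of forbidden patterns of observations.
De Clippel and Rozen~\cite{dCR21} point out that a test of bounded rationality can wrongly accept data if it ignores the unobserved menus, and derive correct tests for several models.
Giarlotta, Petralia and Watson~\cite{GPW22} observe that most such models are closed under subchoices, and use this to prove that they explain few total choices.
Theorems~\ref{thm:linear} and~\ref{thm:fo} apply to these models all at once, for instance to rational shortlist methods~\cite{MM07} and to choice with limited attention~\cite{MNO12}.
For menus of size two, lifting means completing an oriented graph to a tournament in a given class.
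Related completion problems have been studied for specific classes~\cite{BHZ18,HH21} and from the viewpoint of complexity~\cite{BG23}.
We have not found the general statements in the literature even in that case.

Section~\ref{sec:prelim} fixes the terminology.
Section~\ref{sec:unfold} introduces an operation that turns one refutation into another, and proves the combinatorial theorem on which everything else rests.
Section~\ref{sec:main} derives the three results, and Section~\ref{sec:concl} concludes.

\section{Preliminaries on choices and liftings}\label{sec:prelim}

Let $U$ be a nonempty set of \emph{items}. A \emph{menu} is a nonempty subset of $U$.

\begin{definition}
A \emph{(partial) choice} on $U$ is a map $c$, defined on a possibly empty family $\Omega$ of menus, such that $\emptyset\neq c(A)\subseteq A$ for each $A\in\Omega$.
It is \emph{total} if $\Omega$ consists of all menus.
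It is \emph{single-valued} if $|c(A)|=1$ for all $A\in\Omega$, and in this case we identify $c(A)$ with its only element.
A \emph{restriction} of $c$ is obtained by shrinking $\Omega$, and a \emph{lifting} of $c$ is a total choice on $U$ that extends $c$.
\end{definition}

If $f$ is an injective map defined on $\bigcup\Omega$, then $fc$ denotes the renamed choice, given by $(fc)(f(A))=f(c(A))$.

\begin{definition}
A \emph{dataset} is a single-valued choice whose domain is a finite family of finite menus, each with at least two items. Its \emph{support} is the union of its menus.

A \emph{theory} on $U$ is a nonempty set $\T$ of single-valued total choices on $U$ such that $\pi c\in\T$ for each $c\in\T$ and each permutation $\pi$ of $U$.
A dataset is \emph{$\T$-liftable} if it has a lifting in $\T$.
An \emph{obstruction} of $\T$ is a dataset that is not $\T$-liftable, although all its proper restrictions are.
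It is an \emph{$r$-obstruction} if all its menus have at most $r$ items.
\end{definition}

Singleton menus carry no information, so we also regard a single-valued total choice on a finite set as a dataset.
Every dataset that is not $\T$-liftable has a restriction that is an obstruction.
Since $\T\neq\emptyset$, the empty dataset is not an obstruction.
The following examples indicate what can be expected of a general lower bound on the size of obstructions.

\begin{example}\label{ex:rational}
Let $|U|=n\ge3$, and let $\T$ consist of the choices that maximize a linear order.
A dataset $d$ is $\T$-liftable if and only if the relation $\{(d(A),y): A\in\Omega,\ y\in A,\ y\neq d(A)\}$ is acyclic.
A shortest cycle uses at most $n$ menus, so each obstruction has at most $n$ menus.
A cycle of $n$ binary choices is a $2$-obstruction with exactly $n$ menus.
\end{example}

\begin{example}\label{ex:huge}
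Let $|U|=n\ge3$, and let $\T$ consist of the single-valued total choices $c$ such that $c(U\setminus\{y\})=c(U)$ for all $y\neq c(U)$.
Observing $x$ chosen from $U$ confines $c(U)$ to $\{x\}$, and observing $x$ chosen from $U\setminus\{y\}$ confines $c(U)$ to $\{x,y\}$.
A dataset is $\T$-liftable if and only if these sets have a common item.
Hence $\T$ has obstructions, and each of them has at most three menus.
Any lower bound must therefore depend on the size of the menus.
\end{example}

\section{Unfoldings}\label{sec:unfold}

Suppose that an obstruction selects $x$ from $A$.
Its other observations then rule out the selection of $x$ from $A$.
By neutrality, renamed copies of them rule out each of the other items of $A$, and together these copies form a new refutation that does not mention $A$.
This is the resolution rule of propositional logic, applied to copies of one clause; similar gluings are familiar from the study of minimal Ramsey graphs~\cite{BEL76}.

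The difficulty is that the new refutation need not be minimal, and we have no control over which of its parts is an obstruction.
In this section we show that the menus and the renamings can be selected so that the obstructions cannot stay small forever.

\subsection{Unfolding a refutation}

From now on, a \emph{family} is a finite set $H$ of finite menus, each with at least two items.
We put $V(H)\coloneqq\bigcup H$.
The \emph{components} of $H$ are those of its intersection graph, in which two menus are adjacent when they share an item.
A permutation of $A$ is \emph{cyclic} if it has a single orbit.

\begin{definition}\label{def:unfold}
Let $A$ be a menu of minimum size $m$ in a family $H$, let $K$ be the component containing $A$, and let $\sigma$ be a cyclic permutation of $A$.
Let $f_0$ be the identity on $V(H)$.
For $1\le i<m$, let $f_i$ be an injective map on $V(H)$ that
\begin{itemize}
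\item agrees with $\sigma^{i}$ on $A$,
\item is the identity on $V(H)\setminus V(K)$, and
\item maps $V(K)\setminus A$ to items outside $V(H)$, with disjoint images for distinct $i$.
\end{itemize}
The family $\{f_i(B): 0\le i<m,\ B\in H\setminus\{A\}\}$ is an \emph{unfolding of $H$ at $(A,\sigma)$}.
Its \emph{sheet} $0$ is $H\setminus\{A\}$, and for $i\ge1$ its \emph{sheet} $i$ is $\{f_i(B):B\in K\setminus\{A\}\}$.
A menu $f_i(B)$ of sheet $i$ is a \emph{child} of $B$, and $B$ is its \emph{parent}.
\end{definition}

Since $A$ has minimum size, every $B\in K\setminus\{A\}$ has an item outside $A$.
So the sheets are pairwise disjoint, and each menu of the unfolding has a unique parent, of the same size.
The menu $A$ has no children, and each menu outside $K$ has exactly one.
We shall repeatedly use two further facts:
\begin{enumerate}[label=(U\arabic*)]
\item\label{U1} the intersection of two menus from different sheets is contained in $A$;
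\item\label{U2} $f_i(B)\cap A=\sigma^{i}(B\cap A)$ for all $B\in H$.
\end{enumerate}

\begin{lemma}\label{lem:unfold}
Let $\T$ be a theory on $U$, and let $d$ be a dataset with domain $H$ that is not $\T$-liftable.
Let $A$, $m$, $\sigma$ be as in Definition~\ref{def:unfold}, and suppose that $m\,|V(H)|\le|U|$.
Then some unfolding of $H$ at $(A,\sigma)$ is the domain of a dataset on $U$ that is not $\T$-liftable.
\end{lemma}

\begin{proof}
There is room to take all the maps $f_i$ with values in $U$.
Put $d'(f_i(B))\coloneqq f_i(d(B))$ for $0\le i<m$ and $B\in H\setminus\{A\}$.
This is well defined, because the sheets are disjoint and every $f_i$ fixes the items of the menus outside $K$.

Suppose that $c\in\T$ extends $d'$.
As $\sigma$ is cyclic, we have $c(A)=\sigma^{i}(d(A))$ for some $i$ with $0\le i<m$.
Then $c$ extends $f_id$.
Extend $f_i$ to a permutation $\pi$ of $U$.
The choice $\pi^{-1}c$ belongs to $\T$ and extends $d$, a contradiction.
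\end{proof}

\subsection{Separating permutations}

A cyclic permutation $\sigma$ of a set $A$ with $m$ elements \emph{separates} $S\subseteq A$ if the sets $S,\sigma(S),\dots,\sigma^{m-1}(S)$ are pairwise distinct.
When $m$ is composite, no $\sigma$ separates all nonempty proper subsets.
It will be enough to separate one subset of each size.

\begin{lemma}\label{lem:separate}
Let $|A|=m\ge2$, and let $\Gamma$ be a collection of nonempty proper subsets of $A$ of pairwise distinct sizes.
Then some cyclic permutation of $A$ separates every member of $\Gamma$.
\end{lemma}

\begin{proof}
Choose a cyclic permutation $\sigma$ uniformly at random.
If $\sigma$ does not separate $S$, then $S$ is invariant under $\sigma^{m/p}$ for some prime $p$ dividing $m$.
Fix $p$ and put $a\coloneqq m/p$.
The orbits of $\sigma^{a}$ form a uniformly random partition of $A$ into $a$ blocks of size $p$.
A set $S\in\Gamma$ can be a union of blocks only if $|S|=pt$ with $1\le t\le a-1$, and then this happens with probability $\binom{a}{t}/\binom{pa}{pt}$.
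At most $a-1$ members of $\Gamma$ have such a size, so we may assume that $a\ge2$.

If $p$ is odd, we use $\binom{pa}{pt}\ge\binom{a}{t}^{p}$ and $\binom at\ge a$.
The probability that some member of $\Gamma$ is a union of blocks is at most
\[
(a-1)\,a^{1-p}=\frac{a-1}{a^{2}}\,a^{3-p}\le 2^{1-p}.
\]
The sum of these bounds over all odd primes is at most $1/3$.

If $p=2$, the ratio $\binom at/\binom{2a}{2t}$ is unchanged when $t$ is replaced by $a-t$, and for $t\le a/2$ it equals
\[
\prod_{i=1}^{t}\frac{2i-1}{2a-2i+1}\le\frac1{2a-1}.
\]
So the prime $2$ contributes at most $(a-1)/(2a-1)<1/2$.
The total probability of failure is less than $1$.
\end{proof}

\subsection{Stable classes of families}

\begin{definition}
A class $\HH$ of families is \emph{stable} if the following holds for every $H\in\HH$, every $A\in H$ of minimum size, and every cyclic permutation $\sigma$ of $A$: some subfamily of some unfolding of $H$ at $(A,\sigma)$ belongs to $\HH$.
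\end{definition}

\begin{theorem}\label{thm:stable}
Let $\HH$ be a nonempty stable class whose members have at most $k$ menus, each of size at most $r$. Then $\HH$ contains the empty family.
\end{theorem}

The proof occupies the rest of this section.
Suppose that $\emptyset\notin\HH$, and let $m$ be the largest number that occurs as the minimum size of a menu in a member of $\HH$.
Discard from $\HH$ the families that have a menu of size less than $m$.
The class remains nonempty and stable, since children have the size of their parents.
So we may assume that
\begin{equation}\label{eq:min}
\text{in every } H\in\HH, \text{ the minimum size of a menu is exactly } m.
\end{equation}
We shall contradict \eqref{eq:min} by removing all menus of size $m$.

A \emph{step at $(A,\sigma)$} passes from $H\in\HH$ to a subfamily $H'\in\HH$ of a specified unfolding of $H$ at $(A,\sigma)$.
By stability, a step is available for each $A\in H$ of size $m$ and each cyclic $\sigma$.
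A \emph{run} is a finite, possibly empty, sequence of consecutive steps $H=H_0,H_1,\dots,H_t$.
Taking parents repeatedly, each menu of $H_s$ has a unique \emph{ancestor} in $H$.

\begin{definition}
A \emph{marked family} is a pair $(H,M)$, where $H\in\HH$ and $M\subseteq H$ consists of menus of size $m$.
Given a run from $H$, let $M_s$ be the set of menus of $H_s$ whose ancestor lies in $M$.
The run \emph{clears} $M$ if $M_t=\emptyset$ and, for each $s<t$, the step from $H_s$ is taken at a member of $M_s$.

Let $0\le j<m$.
We call $M$ \emph{$j$-sparse} if $|B\cap C|\le j$ for all distinct $B,C\in M$.
A \emph{$j$-guard} $\Gamma$ on $M$ assigns to each $B\in M$ a possibly empty collection $\Gamma(B)$ of subsets of $B$, whose sizes are pairwise distinct and lie strictly between $j$ and $m$.
Guards are inherited along runs: the child $f_i(B)$ receives $\{f_i(S):S\in\Gamma(B)\}$.
A run \emph{respects} $\Gamma$ if, at each of its steps $(A,\sigma)$, the permutation $\sigma$ separates all members of $\Gamma(A)$.

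Finally, $(H,M)$ is \emph{$j$-clearable} if for every $j$-guard $\Gamma$ on $M$ some run clears $M$ and respects $\Gamma$.
\end{definition}

We prove by induction on $j$ that $(H,M)$ is $j$-clearable whenever $M$ is $j$-sparse.
The guard records the requirements that the higher levels of the induction place on the permutations.

For a single step we write $(H',M')$ for $(H_1,M_1)$.
A step at a member $A$ of $M$ preserves $j$-sparseness.
Indeed, two members of $M'$ in the same sheet share as many items as their parents do.
For different sheets, \ref{U1} and \ref{U2} give $|f_i(B)\cap f_l(C)|\le|B\cap A|\le j$.

The next lemma will be used three times.
It says that if marked menus are grouped into clusters that never merge, then it suffices to know how to clear one menu from each cluster.

\begin{lemma}\label{lem:cluster}
Let $\CC$ be a class of marked families, and let a partition of $M$ into \emph{clusters} be given for each $(H,M)\in\CC$.
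Call a step from $(H,M)\in\CC$ \emph{tame} if $(H',M')\in\CC$ and each cluster of $M'$ lies in one sheet and has all its parents in one cluster of $M$.

Suppose that for every $(H,M)\in\CC$ and every $j$-guard $\Gamma$ on $M$ there are a set $R\subseteq M$ meeting every cluster and a run that clears $R$ and respects $\Gamma$, in which each step from $(H_s,M_s)$ is tame.
Then every member of $\CC$ is $j$-clearable.
\end{lemma}

\begin{proof}
We use induction on the maximum size $b$ of a cluster of $M$.
If $M=\emptyset$, take the empty run.
Otherwise, given $\Gamma$, take $R$ and a run $H_0,\dots,H_t$ as in the hypothesis.
By tameness, $(H_t,M_t)\in\CC$, and the ancestor map sends each cluster of $M_t$ injectively into a cluster of $M$.
No menu of $H_t$ has its ancestor in $R$.
So all clusters of $M_t$ have fewer than $b$ members.
By the induction hypothesis, a further run clears $M_t$ and respects the inherited guard.
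The concatenation of the two runs clears $M$ and respects $\Gamma$.
\end{proof}

We begin with pairwise disjoint menus.

\begin{lemma}\label{lem:zero}
If $M$ is $0$-sparse, then $(H,M)$ is $0$-clearable.
\end{lemma}

\begin{proof}
A \emph{chain of length $p$} from $B$ to $C$ in $H$ is a sequence $B=E_0,E_1,\dots,E_{p+1}=C$ of menus of $H$ in which consecutive menus intersect.
The \emph{distance} between distinct menus is the least length of a chain joining them, or $\infty$ if there is none.
For $\ell\ge1$, let $\CC_\ell$ consist of the marked families in which distinct marked menus are at distance at least $\ell$.
Thus $M$ is $0$-sparse if and only if $(H,M)\in\CC_1$.

\smallskip
\emph{Claim.}
A step from $(H,M)\in\CC_\ell$ at a menu $A\in M$ leads to $(H',M')\in\CC_\ell$.
Moreover, two members of $M'$ at distance exactly $\ell$ lie in one sheet, and their parents are at distance exactly $\ell$.

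\smallskip
To prove the claim, let $E_0,\dots,E_{p+1}$ be a chain in $H'$ between distinct members of $M'$, with $p\le\ell$.
Suppose that it meets more than one sheet.
Let $u$ and $v$ be the least and the greatest index $w$ such that $E_w$ and $E_{w+1}$ lie in different sheets.
By \ref{U1} and \ref{U2}, the parents of $E_u$ and $E_{v+1}$ intersect $A$.
The parents of $E_0,\dots,E_u$, followed by $A$, form a chain of length $u$ between distinct members of $M$, so $u\ge\ell$.
In the same way $p-v\ge\ell$.
Hence $p\ge u+(p-v)\ge2\ell$, a contradiction.
So the chain lies in one sheet.
Its parents form a chain of length $p$ between distinct members of $M$, which forces $p=\ell$.
The claim follows.

\smallskip
We now show, by downward induction on $\ell=k,\dots,1$, that the members of $\CC_\ell$ are $0$-clearable.

Finite distances are less than $k$.
So if $(H,M)\in\CC_k$, then the members of $M$ lie in distinct components.
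Given a guard, take a step at any $A\in M$, with a permutation supplied by Lemma~\ref{lem:separate}.
The other members of $M$ have at most one child each, so $|M'|<|M|$.
By the claim, $(H',M')\in\CC_k$.
Repeating this clears $M$.

Let $\ell<k$ and $(H,M)\in\CC_\ell$.
Take as clusters the classes of the equivalence relation on $M$ generated by being at distance exactly $\ell$.
By the claim, every step at a marked menu is tame.
If $R$ contains exactly one menu of each cluster, then $(H,R)\in\CC_{\ell+1}$, so $(H,R)$ is $0$-clearable.
Lemma~\ref{lem:cluster} completes the induction.
\end{proof}

Now let $1\le j<m$.
The \emph{incidence graph} $I_j(M)$ is the bipartite graph whose nodes are the members of $M$ and their subsets of size $j$, each menu being adjacent to its own subsets.
We treat first the case in which this graph has no cycles.
This is the point at which guards are needed.

\begin{lemma}\label{lem:forest}
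Suppose that all $(j-1)$-sparse marked families are $(j-1)$-clearable.
If $M$ is $j$-sparse and $I_j(M)$ is a forest, then $(H,M)$ is $j$-clearable.
\end{lemma}

\begin{proof}
Let $\CC$ be the class of these marked families.
Two members of $M$ are in the same cluster if they lie in the same component of $I_j(M)$.
Fix $(H,M)\in\CC$ and a $j$-guard $\Gamma$.

From each component delete the $j$-sets contained in only one member of $M$.
What remains is a single menu, or a tree whose leaves are menus.
Choose that menu or one such leaf, and let $R$ be the set of chosen menus.
For each $B\in R$ we can fix a subset $S(B)\subseteq B$ of size $j$ such that
\begin{equation}\label{eq:leaf}
\text{no $j$-subset of $B$ other than $S(B)$ is contained in another member of $M$.}
\end{equation}
Distinct members of $R$ lie in distinct components, so $R$ is $(j-1)$-sparse.
Adding $S(B)$ to $\Gamma(B)$ for each $B\in R$ gives a $(j-1)$-guard on $R$.
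By hypothesis, some run clears $R$ and respects this guard.
Let the sets $S(B)$ be inherited along the run.

We check by induction along the run that each step is tame and preserves \eqref{eq:leaf}, read with $R_s$ and $M_s$ in place of $R$ and $M$.
Consider the step at $(A,\sigma)$, where $A\in R_s$ and $\sigma$ separates $S(A)$.
Suppose that a $j$-set $X$ is contained in members $f_i(B)$ and $f_l(C)$ of $M_{s+1}$ from different sheets $i$ and $l$.
By \ref{U1}, $X\subseteq A$.
By \ref{U2}, $\sigma^{-i}(X)\subseteq A\cap B$, so \eqref{eq:leaf} gives $X=\sigma^{i}(S(A))$.
Likewise $X=\sigma^{l}(S(A))$, which contradicts separation.

Consequently $I_j(M_{s+1})$ is the disjoint union of the incidence graphs of the parts of $M_{s+1}$ in the various sheets.
The graph belonging to sheet $i$ is embedded in $I_j(M_s)$ by $f_i^{-1}$.
Hence $I_j(M_{s+1})$ is a forest, the step is tame, and \eqref{eq:leaf} is preserved.
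Lemma~\ref{lem:cluster} now applies.
\end{proof}

\begin{lemma}\label{lem:cycles}
Suppose that all $(j-1)$-sparse marked families are $(j-1)$-clearable.
Then all $j$-sparse marked families are $j$-clearable.
\end{lemma}

\begin{proof}
For $g\ge3$, let $\DD_g$ consist of the $j$-sparse marked families $(H,M)$ such that every cycle of $I_j(M)$ contains at least $g$ menus.
Two menus that share two distinct $j$-sets share more than $j$ items, so $\DD_3$ contains all $j$-sparse marked families.
We show by downward induction on $g$ that the members of $\DD_g$ are $j$-clearable.
For $g>k$ this is Lemma~\ref{lem:forest}.

Let $3\le g\le k$, and consider a step from $(H,M)\in\DD_g$ at a menu $A\in M$.
Suppose that a cycle of $I_j(M')$ contains menus from more than one sheet.
Cut it at each $j$-set whose two neighbors on the cycle lie in different sheets.
There are at least two such sets, and by \ref{U1} they are subsets of $A$.
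Each resulting path joins two distinct $j$-subsets of $A$ through the menus of a single sheet $i$.
Its image under $f_i^{-1}$ is a path in $I_j(M)$ that avoids the node $A$ and joins two distinct neighbors of $A$.
Adding $A$ gives a cycle, so the path contains at least $g-1$ menus.
The original cycle therefore contains at least $2(g-1)>g$ menus.

It follows that every cycle of $I_j(M')$ with at most $g$ menus lies in one sheet and is a copy of a cycle of $I_j(M)$.
In particular, $(H',M')\in\DD_g$.
Take as clusters the classes of the equivalence relation on $M$ generated by lying on a common cycle with exactly $g$ menus.
We have just shown that every step at a marked menu is tame.
If $R$ contains exactly one menu of each cluster, then $(H,R)\in\DD_{g+1}$, so $(H,R)$ is $j$-clearable.
Lemma~\ref{lem:cluster} completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
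Take any $H\in\HH$, and let $M$ consist of all its menus of size $m$.
Then $M$ is $(m-1)$-sparse.
By Lemmas~\ref{lem:zero} and~\ref{lem:cycles}, some run clears $M$.
The last family of this run belongs to $\HH$ and has no menu of size $m$, contrary to \eqref{eq:min}.
\end{proof}

\section{The lifting problem for neutral theories}\label{sec:main}

We now return to choices and derive the three results announced in the introduction.

\subsection{The size of obstructions}

\begin{theorem}\label{thm:linear}
Let $\T$ be a theory on $U$ that has an $r$-obstruction.
\begin{enumerate}[label=(\alph*)]
\item If $|U|=n$ is finite, then $\T$ has an $r$-obstruction whose support has more than $n/r$ items. This obstruction has more than $n/r^{2}$ menus.
\item If $U$ is infinite, then $\T$ has $r$-obstructions with arbitrarily many menus.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that there is an integer $N$ with $rN\le|U|$ such that the support of every $r$-obstruction has at most $N$ items.
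Let $\HH$ be the class of the domains of the $r$-obstructions.
It is nonempty, and its members have at most $2^{N}$ menus.
It is stable, because the dataset provided by Lemma~\ref{lem:unfold} has menus of size at most $r$ and so has a restriction that is an $r$-obstruction.
By Theorem~\ref{thm:stable}, the empty dataset is an obstruction, which is impossible.

So no such $N$ exists.
Take $N=\lfloor n/r\rfloor$ for (a), and $N$ arbitrary for (b).
In both cases, note that each menu covers at most $r$ items of the support.
\end{proof}

By Example~\ref{ex:rational}, linear growth in $n$ is the best possible for fixed $r$.
By Example~\ref{ex:huge}, the dependence on $r$ cannot be removed.
The case $r=2$ is a statement about tournaments.
For every nonempty proper set of tournaments on $n$ given vertices that is closed under isomorphism, some arc-minimal oriented graph with no completion in the set has more than $n/2$ non-isolated vertices.

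\subsection{First-order criteria}

Theorem~\ref{thm:linear} excludes tests that search for forbidden patterns of bounded size.
It leaves room for criteria with existential quantifiers, such as ``some item is never rejected from a pair''.
For classes closed under subchoices, these can be excluded too.

\begin{definition}
A class $\K$ of single-valued total choices on finite sets is \emph{hereditary} if it is closed under renaming and under passing from a choice on $V$ to the choice that it induces on a nonempty subset of $V$.
A dataset on a finite set $V$ is \emph{$\K$-liftable} if it extends to a member of $\K$ on $V$.

A dataset $d$ on $V$ with menus of size at most $r$ is \emph{encoded} by the structure $(V,R_2,\dots,R_r)$ in which $R_m(x_1,\dots,x_m)$ holds if and only if the $x_i$ are distinct, $\{x_1,\dots,x_m\}$ is in the domain of $d$, and $d$ selects $x_1$ from it.
\end{definition}

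First-order sentences in this signature can quantify, in any order, over items and over menus of size at most $r$.
We use two known results.

\begin{itemize}
\item \emph{Rossman's theorem}~\cite{Ros08}. In a finite relational signature, a first-order sentence that is preserved under homomorphisms between finite structures is equivalent, on finite structures, to an existential-positive sentence.

\item \emph{The product Ramsey theorem} (see~\cite{GRS90}). For all $n,t,b$ there is $t'$ such that each coloring of $[t']^{n}$ with $b$ colors is constant on some product $X_1\times\dots\times X_n$ with $|X_i|=t$ for all $i$. Here $[t']=\{1,\dots,t'\}$.
\end{itemize}

The passage from first-order definability to finitely many obstructions is standard for constraint satisfaction problems~\cite{Ats08,Ros08}.
It does not apply directly here, because identifying items may turn a dataset that is not liftable into one that is.
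We get around this by cloning the items.

\begin{theorem}\label{thm:fo}
Let $\K$ be a hereditary class that has members on arbitrarily large sets and omits some single-valued total choice on $r$ items.
Then no first-order sentence defines $\K$-liftability among the datasets on finite sets with menus of size at most $r$.
\end{theorem}

\begin{proof}
For a dataset $d$ on $V$ and $t\ge1$, define a dataset $d^{(t)}$ on $V\times[t]$ as follows.
Its menus are the sets that project bijectively onto a menu $A$ of $d$, and from such a set it selects the item lying over $d(A)$.
Call $d$ \emph{robust} if $d^{(t)}$ is $\K$-liftable for all $t$.
By heredity, if $d^{(t)}$ is $\K$-liftable, then so is $d^{(s)}$ for all $s\le t$.

Suppose that a sentence $\varphi$, of quantifier rank at most $p$ with $p\ge1$, defines $\K$-liftability.
In Steps 1 and 2, all menus have size at most $r$.

\smallskip
\emph{Step 1: robustness is first-order definable.}
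For $t\ge p$, the second player wins the Ehrenfeucht--Fra\"iss\'e game of length $p$ on $d^{(t)}$ and $d^{(p)}$, by preserving first coordinates and equalities.
So $d$ is robust if and only if $d^{(p)}\models\varphi$.
The latter is a first-order property of $d$: replace each quantifier over $V\times[p]$ by a quantifier over $V$ followed by a disjunction or conjunction over $[p]$.

\smallskip
\emph{Step 2: failures of robustness have bounded witnesses.}
Call a finite structure in the signature $\{R_2,\dots,R_r\}$ \emph{coherent} if each tuple in its relations has distinct entries, and any two such tuples with the same set of entries have the same first entry.
A coherent structure determines a dataset, whose encoding is obtained by permuting the entries after the first in all possible ways.
Call the structure \emph{good} if it is coherent and this dataset is robust.
By Step 1, goodness is first-order definable.

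Let $h$ be a homomorphism from a finite structure on $V$ to a good structure on $W$.
The first structure is then coherent.
Let $d$ and $e$ be the two datasets.
The map $h$ sends each menu of $d$ bijectively onto a menu of $e$, and preserves the selected item.
Given $t$, put $t'\coloneqq t|V|$ and fix a bijection $\nu\colon V\times[t]\to[t']$.
The injection $(v,i)\mapsto(h(v),\nu(v,i))$ renames $d^{(t)}$ into a restriction of $e^{(t')}$.
As $e^{(t')}$ is $\K$-liftable, so is $d^{(t)}$, by heredity.
Thus the first structure is good.

So the property of not being good is preserved under homomorphisms.
By Rossman's theorem, it is defined by an existential-positive sentence.
If this sentence has $k$ atoms, then its truth is always witnessed by at most $k$ tuples.
Hence every non-robust dataset with menus of size at most $r$ has a non-robust restriction with at most $k$ menus.

\smallskip
\emph{Step 3: robustness is liftability in a theory.}
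Fix a finite set $V$ with $|V|\ge r$ and $|V|>r^{2}k$.
Let $\T$ be the set of robust single-valued total choices on $V$.
It is invariant under permutations of $V$.
We claim that a dataset $d$ on $V$ is robust if and only if it extends to a member of $\T$.

Sufficiency is clear.
For necessity, fix $t$, take $t'$ large, and let $c\in\K$ be a lifting of $d^{(t')}$.
For $z\in[t']^{V}$, the choice induced by $c$ on $\{(v,z_v):v\in V\}$ projects to a total choice on $V$ that extends $d$.
Color $z$ by this total choice.
By the product Ramsey theorem, the color has a constant value $e_t$ on a product $\prod_{v\in V}X_v$ with $|X_v|=t$ for all $v$.
The choice induced by $c$ on $\bigcup_{v}(\{v\}\times X_v)$ is then, up to renaming, a lifting of $(e_t)^{(t)}$.
There are finitely many total choices on $V$, so one of them equals $e_t$ for infinitely many $t$.
It is robust and extends $d$, which proves the claim.

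The empty dataset is robust, since $\K$ has members of every finite size.
So $\T$ is nonempty, and is a theory.
A copy in $V$ of the omitted choice on $r$ items is not $\K$-liftable, by heredity, and hence is not robust.
So $\T$ has an $r$-obstruction.
By Step 2, every $r$-obstruction of $\T$ has at most $k$ menus.
As $|V|/r^{2}>k$, this contradicts Theorem~\ref{thm:linear}.
\end{proof}

Heredity cannot be omitted.
Consider the class of single-valued total choices in which some item is selected from every pair that contains it.
A dataset lifts to this class if and only if some item is rejected from no observed pair, and this is a first-order condition.

\subsection{Axioms that lift freely}

In this subsection all sets of items are finite, and choices may select several items.

\begin{definition}
A \emph{bounded axiom} $\F$ is a class of \emph{forbidden} choices, closed under renaming of the items in their menus, for which there is $k$ such that every forbidden choice has at least one and at most $k$ menus.
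A choice \emph{satisfies} $\F$ if none of its restrictions is forbidden.
The axiom \emph{lifts freely} if every choice satisfying it has a lifting satisfying it.

A \emph{quota} is a map $q$ on the positive integers with $1\le q(m)\le m$.
A \emph{$q$-choice} is a choice with $|c(A)|=q(|A|)$ for all menus $A$ in its domain.
The axiom \emph{lifts freely within $q$} if every $q$-choice satisfying it has a lifting that is a $q$-choice and satisfies it.
\end{definition}

No bound is placed on the size of the menus in a bounded axiom.
Axiom $(\beta)$, which requires $c(A)\subseteq c(B)$ whenever $A\subseteq B$ and $c(A)\cap c(B)\neq\emptyset$, is bounded with $k=2$.
So are $(\alpha)$ and \WARP, and a finite conjunction of bounded axioms is bounded.

\begin{theorem}\label{thm:quota}
For each quota $q$, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item some bounded axiom lifts freely within $q$ and is violated by some $q$-choice;
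\item $2\le q(m)\le m-2$ for some $m$.
\end{enumerate}
When they hold, the axiom can be taken to be satisfied by every $q$-choice that selects the best items according to a fixed linear order.
\end{theorem}

\begin{proof}
Suppose that (a) holds for an axiom $\F$ with bound $k$, and that (b) fails.
Then $q(m)\in\{1,m-1,m\}$ for all $m$.
To a single-valued choice $d$ associate the $q$-choice with the same domain given by
\[
\widehat d(A)\coloneqq
\begin{cases}
\{d(A)\} & \text{if } q(|A|)=1,\\
A\setminus\{d(A)\} & \text{if } 1<q(|A|)=|A|-1,\\
A & \text{if } 1<q(|A|)=|A|.
\end{cases}
\]
Every $q$-choice arises in this way.
Moreover, every total $q$-choice extending $\widehat d$ has the form $\widehat s$ for some single-valued total choice $s$ extending $d$.

Let $c_0$ be a forbidden $q$-choice, and let $r\ge2$ bound the sizes of its menus.
Take a finite set $U$ containing these menus, with $|U|>r^{2}k$.
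Let $\T$ consist of the single-valued total choices $s$ on $U$ such that $\widehat s$ satisfies $\F$.
Since $\F$ lifts freely within $q$, a dataset $d$ extends to a member of $\T$ if and only if $\widehat d$ satisfies $\F$.
Applied to the empty dataset, this shows that $\T$ is nonempty, so it is a theory.
It also shows that every obstruction of $\T$ has at most $k$ menus.

Drop the singleton menus from $c_0$ and write what remains as $\widehat{d_0}$.
If a total choice $s$ extends $d_0$, then $\widehat s$ extends $c_0$, so $s\notin\T$.
Thus $\T$ has an $r$-obstruction.
By Theorem~\ref{thm:linear} it has one with more than $k$ menus, a contradiction.

\smallskip
Conversely, let $p\coloneqq q(m)$ satisfy $2\le p\le m-2$.
Consider the following axiom:
\begin{quote}
for every set $B$ of $m-1$ items, some $p$-subset of $B$ is not the choice set of any menu of the form $B\cup\{w\}$ with $w\notin B$.
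\end{quote}
A violation is witnessed by $\binom{m-1}{p}$ menus, so the axiom is bounded.
It is violated by a $q$-choice, since we may use a different item $w$ for each $p$-subset of $B$.

Let $c$ be a $q$-choice satisfying the axiom.
For each set $B$ of $m-1$ items, fix a $p$-subset $h(B)$ as in the axiom.
From each menu $A$ of size $m$ outside the domain of $c$, select a $p$-subset different from all the sets $h(A\setminus\{w\})$, $w\in A$.
This is possible because $\binom mp>m$.
From the remaining menus outside the domain, select any subsets of the prescribed sizes.
The sets $h(B)$ witness that the resulting total $q$-choice satisfies the axiom.

Finally, suppose that a $q$-choice selects the best items of a linear order.
The only subset of $B$ that it can select from a menu $B\cup\{w\}$ consists of the $p$ best items of $B$.
As $\binom{m-1}{p}\ge2$, the axiom holds.
\end{proof}

The second half of the proof shows where the boundary comes from.
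A menu of size $m$ has $m$ maximal proper subsets, and each of them vetoes one value.
These vetoes can exhaust the $m$ ways of selecting or rejecting one item, but not the $\binom mp$ ways of selecting $p$ items.

Taking $q\equiv1$, we obtain the answer to the question raised by the lifting theorem for $(\beta)$.

\begin{corollary}\label{cor:beta}
Let $\F$ be a bounded axiom that lifts freely. Then one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item every single-valued choice satisfies $\F$;
\item there is a single-valued partial choice satisfying $\F$ such that each of its liftings that satisfies $\F$ selects at least two items from some menu.
\end{enumerate}
\end{corollary}

\begin{proof}
If (b) fails, then $\F$ lifts freely within the quota $q\equiv1$, and Theorem~\ref{thm:quota} gives (a).
\end{proof}

Both cases occur.
Axiom $(\beta)$ falls under (a).
For (b), impose \WARP\ only on pairs of menus whose choice sets are singletons.
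This axiom is violated by some single-valued choices, and it lifts freely by selecting all items from each unobserved menu.

\section{Conclusions}\label{sec:concl}

The need to pass from a weak axiom to a strong one is usually attributed to the transitivity of preference.
Our results show that neutrality and single-valuedness already force it.
If a theory with these two properties can be refuted with menus of bounded size, then some of its minimal refutations are as long, up to a constant factor, as the longest cycles of revealed preference.
For hereditary classes as in Theorem~\ref{thm:fo}, no first-order criterion can replace these refutations.
An axiom such as $(\beta)$ lifts freely only by saying nothing about single-valued choices or by resorting to ties.

Two questions remain open.
We do not know the optimal dependence on $r$ in Theorem~\ref{thm:linear}, and in particular whether $n/r^{2}$ can be replaced by a constant multiple of $n/r$.
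We also do not know whether Theorem~\ref{thm:fo} has a computational strengthening, namely whether liftability is hard for logarithmic space for every class that it covers.

\end{document}
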